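# When Is It Safe to Adapt? Safety Value Functions for Which a Bandit Trial Can Dominate Equal Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a modular bandit trial, the practitioner ranks treatments by a safety value function of the outcome distribution. We ask for which functions an adaptive trial can be better for its patients than equal randomization on some instance and worse on none. For two arms, categorical outcomes and a regularity condition that covers all continuous, strictly monotone criteria, we give an exact answer. After an increasing change of scale, the function must be the only real sign change of a polynomial whose coefficients have bounded unbiased estimators. For such functions we construct a policy, for any number of arms, that treats every patient at least as well in expectation as equal randomization and has logarithmic regret on generic instances. For conditional value at risk and for the mean minus a multiple of the standard deviation, equal randomization cannot be dominated, whatever the horizon and the number of arms. For conditional value at risk with two arms, the least worst-case excess over equal randomization compatible with worst-case regret $A\sqrt T$ is $e^{-\Theta(A^2)}\sqrt T$.

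## 1 Introduction

The ethical case for an adaptive clinical trial is that its participants fare better than they would under equal randomization. Aboutalebi, Precup and Schuster [2019] observed that "better" depends on the application, and proposed to make it a separate module. The user supplies a safety value function $v$, and their algorithm BESA+ compares estimates of $v$ on samples of equal size. They call $v$ well-behaved if it has an unbiased estimator with bounded differences. They verify this for the mean–variance criterion, and suggest that criteria based on the standard deviation or on conditional value at risk (CVaR) are similar.

A regret bound does not by itself establish the ethical case. At a fixed horizon, it allows instances on which most patients receive the worse treatment. This raises a question about the module: **for which safety value functions can a trial adapt without ever being worse than equal randomization?**

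The answer turns out to be algebraic. The class is larger than the well-behaved functions and their ratios, yet it excludes some analytic criteria that are easy to estimate.

**Key contributions:** We define *root functions* and use a resultant to turn each of them into a comparison that never favors the worse arm (Theorem 4.1). From this comparison we build a policy that dominates equal randomization (Theorem 4.2). Our main result is the converse: for two arms and a finite model, no other regular criterion admits such a policy (Theorem 5.1). For CVaR and mean–standard deviation we prove impossibility for every number of arms (Theorem 6.2). For CVaR we also determine the trade-off between regret and harm (Theorem 6.3).

## 2 Background and Notation

Let $\mathcal D$ be the set of distributions on $[0,1]$. A *model* is a convex set $U\subseteq\mathcal D$, and a safety value function is a map $v:U\to\mathbb R$. An instance consists of $k$ reward distributions $\phi_1,\dots,\phi_k\in U$. A policy may be randomized and may know the horizon $T$. It plays arm $a_t$ at step $t$, and plays arm $a$ a total of $N_{a,T}$ times. Write $v_a=v(\phi_a)$, fix an optimal arm $\star$, and put $\Delta_a=v_\star-v_a$. The safety-aware regret is
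$$\mathfrak R_T=\sum_a\Delta_a\,\mathbb E N_{a,T}.$$

A *polynomial functional* of one or several distributions is the expectation of a bounded measurable kernel of a fixed number of independent samples from each. These functionals form a ring. Along a segment of distributions they are ordinary polynomials, so on a model the ring has no zero divisors. Conditioning on the first $T$ rewards of every arm shows that $\mathbb EN_{a,T}$ is a polynomial functional.

A function is *well-behaved* if, for all large $n$, it has an unbiased estimator from $n$ rewards that changes by at most $\gamma/n$ when one reward changes. Such an estimator is bounded. Conversely, the U-statistic of a bounded kernel has this property. Thus the well-behaved functions are the polynomial functionals of one distribution (compare Halmos [1946]).

A *finite model* is the relative interior of the convex hull of finitely many distributions. The main example is the *categorical model*, which consists of all distributions with a given finite support. Taking expectations of suitable bounded functions as coordinates, we identify a finite model with an open polytope in $\mathbb R^d$. Its polynomial functionals are then exactly the polynomials.

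Regret bounds for sub-sampling policies are given by Baransi et al. [2014] and Baudry et al. [2020], and bounds for general risk criteria by Cassel et al. [2018] and Chang [2026]. Conservative bandits [Wu et al., 2016] protect a baseline up to a slack. The admissibility of equal randomization has been studied for best-arm identification with the mean criterion, in the large-deviation limit. It is admissible for two Bernoulli arms [Wang et al., 2024] and inadmissible for three or more Gaussian arms [Imbens et al., 2025]. We consider the patients inside the trial, at finite horizons, and let the criterion vary.

The closest mathematical work concerns unbiased tests. Lehmann [1951] built them from unbiased estimators. McCormack [2025] showed that a multinomial hypothesis has a nontrivial unbiased test exactly when a polynomial separates it from the alternative, and that interior corners of a polytope prevent this. That reduction is where our Theorem 5.1 starts; the theorem determines which *orderings* have such a polynomial. In utility theory, the transitive orderings given by an antisymmetric bilinear form are those given by a ratio of two expectations [Fishburn, 1983; Chew, 1983]. This corresponds to one patient per arm. Theorem 5.1 treats every sample size, where ratios no longer suffice.

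## 3 Measure of harm

**Definition 3.1 (harm).** Put $g_a=\mathbb EN_{a,T}-T/k$. The harm of a policy on an instance is its excess regret over equal randomization:
$$\mathfrak H_T=\mathfrak R_T-\frac Tk\sum_a\Delta_a=-\sum_a g_av_a. \tag{1}$$
A policy is a *safe improvement* if $\mathfrak H_T\le0$ on every instance and $\mathfrak H_T<0$ on at least one.

**Example 1.** BESA+ is not a safe improvement, even for the mean. Let arm 1 be Bernoulli($p$) and let arm 2 always pay $p/2$. If the first $\lceil\log T\rceil$ rewards of arm 1 are zero, that arm receives only its forced plays. For $p=1/(8\log T)$ this has probability at least $3/4$, so the harm is of order $T/\log T$. For fixed $p<1-1/e$ the same event gives polynomial regret, so the logarithmic bound stated for BESA+ needs further assumptions. We do not use that bound. $\square$

**Definition 3.2 (root function).** We call $v$ a root function on $U$ if there are a strictly increasing $\psi:v(U)\to\mathbb R$ and well-behaved functions $c_0,\dots,c_n$, not all identically zero, such that $P_\phi(t)=\sum_jc_j(\phi)t^j$ satisfies
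$$\bigl(t-\psi(v(\phi))\bigr)P_\phi(t)\ge0\qquad\text{for all }\phi\in U,\ t\in\mathbb R. \tag{2}$$

It is essential that (2) holds on the whole real line, including values of $t$ that no distribution attains.

**Example 2.** Increasing transforms of well-behaved functions are root functions with $n=1$. These include mean–variance and the entropic criterion $-\log\mathbb Ee^{-X}$. Ratios with a positive denominator are also root functions. For the Sharpe ratio $\mu/\sigma$, on a model with $\sigma>0$, take $\psi(s)=s^2$ and $P_\phi(t)=\sigma^2t-\mu^2$. Section 6.1 gives examples that need $n>1$. $\square$

**Definition 3.3 (fair duel).** A fair duel for $v$ is a nonzero polynomial functional $D$ on $U^2$ such that $D(\phi,\phi')=-D(\phi',\phi)$ and
$$D(\phi,\phi')>0\ \Longrightarrow\ v(\phi)>v(\phi').$$

We scale $D$ so that its kernel $h$, which uses $m$ rewards per arm, takes values in $[-1,1]$. *Playing* the duel means outputting $+1$ with probability $(1+h)/2$ and $-1$ otherwise. The output has mean $D$.

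**Definition 3.4 (regular function).** A function on a finite model is regular if it is continuous, has no local maximum or minimum, and has connected level sets.

On a categorical model, $v$ is regular if it is continuous on the closed simplex and strictly increasing for stochastic dominance. It clearly has no local extremum. Moreover, the broken line from the lowest point mass through $\phi$ to the highest point mass meets each level once, at a point that is continuous in $\phi$. Each level set is therefore a continuous image of $U$.

## 4 Proposed Algorithm

BESA+ uses its estimates only to compare two arms. We show first that a comparison can be fair even when $v$ has no unbiased estimator.

**Theorem 4.1.** *On any model, a nonconstant root function that is continuous along segments has a fair duel.*

*Proof.* Write $u=\psi\circ v$. We begin by removing common roots. Let $q$ be the monic greatest common divisor of all the $P_\phi$, and suppose that it has a real root $r$ of odd multiplicity $e$. When $u(\phi)\neq r$, (2) shows that $P_\phi$ does not change sign at $r$, so $P_\phi^{(e)}(r)=0$. Choose $\phi_0$ with $u(\phi_0)\ne r$. The polynomial functional $P_\phi^{(e)}(r)$ vanishes on an initial part of every segment from $\phi_0$, hence everywhere. This contradicts the definition of $e$. Thus $q\ge0$, and dividing by $q$ preserves (2). The new coefficients are fixed linear combinations of the old ones. We may therefore assume that the $P_\phi$ have no common complex root and that $c_n\not\equiv0$.

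If $c_n(\phi)\neq0$, then (2) forces $n$ to be odd and $c_n(\phi)>0$. It also forces the roots of $P_\phi$, with multiplicity, to consist of $u(\phi)$ and pairs $z_j,\bar z_j$, possibly real. Define
$$D(\phi,\phi')=c_n(\phi)\,c_n(\phi')\,\operatorname{Res}(P_\phi,P_{\phi'}),$$
where Res is the Sylvester determinant in degrees $(n,n)$. This is a polynomial functional, and it is antisymmetric because $n$ is odd. When both leading coefficients are nonzero,
$$D(\phi,\phi')=c_n(\phi)^{n+1}c_n(\phi')\,P_{\phi'}(u(\phi))\prod_j|P_{\phi'}(z_j)|^2.$$
So $D>0$ implies $P_{\phi'}(u(\phi))>0$, which implies $u(\phi)>u(\phi')$.

Finally, fix $\phi$ with $c_n(\phi)\neq0$. Every factor above is a nonzero polynomial functional of $\phi'$, because there is no common root. Hence $D\not\equiv0$. ∎

For two arms, our policy follows the classical plan of sampling until a score crosses a boundary and then committing [Vogel, 1960; Anscombe, 1963]. For more arms, we make the two sides of every match stake the same amount of allocation probability.

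> **Algorithm 1: Token Duels**
>
> **Input:** a fair duel using $m$ rewards per arm, and thresholds $\beta_1,\beta_2,\ldots>0$.
>
> **Initially:** every arm holds one token. Every ordered pair $(a,b)$ has an empty queue $Q_{ab}$. Every unordered pair starts a match with score $S=0$ and length $n=0$.
>
> **At each step:**
>
> 1. Draw one of the $k$ tokens uniformly, and let $a$ be its holder. Draw $b\ne a$ uniformly.
> 2. Play $a$ and put the reward in $Q_{ab}$.
> 3. If $b$ holds a token and both $Q_{ab}$ and $Q_{ba}$ contain at least $m$ rewards, remove the oldest $m$ from each and play the duel, with the lower-indexed arm first. Add the output to the pair's score and increase its length by one.
> 4. If that duel makes $|S|\ge\beta_n$, the match ends. The loser gives one token to the winner, and the pair starts a new match.

**Theorem 4.2.** *Let $D$ be a fair duel for $v$ on any model, and let $k\ge2$.*

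*(a) For any thresholds, $\mathbb E\,v_{a_t}$ is nondecreasing in $t$ and equals $\frac1k\sum_av_a$ at $t=1$. In particular $\mathfrak H_T\le0$. With $\beta_n\equiv1$, the policy is a safe improvement for every $T>2m$.*

*(b) Let $T\ge2$ and $\beta_n=\sqrt{6n\log T}$. If $D_a:=D(\phi_\star,\phi_a)\neq0$ for every suboptimal $a$, then*
$$\mathfrak R_T\le 2k^3m\sum_{a:\Delta_a>0}\Delta_a\Bigl\lceil\frac{24\log T}{D_a^2}\Bigr\rceil+k^2\max_a\Delta_a.$$

*(c) Let $k=2$, let $v$ be well-behaved, and take $D(\phi,\phi')=\kappa(v(\phi)-v(\phi'))$ with $\kappa>0$. With $\beta_n\equiv\lceil\sqrt T\rceil$, every instance satisfies $\mathfrak R_T\le(4m+1)\lceil\sqrt T\rceil/\kappa$.*

The condition in (b) holds for almost every instance of a finite model. It holds for every instance when $v$ is an increasing transform of a ratio $A/B$ of well-behaved functions with $B>0$, if we take $D$ proportional to $A(\phi)B(\phi')-A(\phi')B(\phi)$.

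*Proof.* Draw in advance an independent reward stream for each queue. The duel outputs of each pair are then i.i.d., and independent of the other pairs and of the random numbers in line 1.

(a) Suppose $v_a\ge v_b$, so that $\delta=D(\phi_a,\phi_b)\ge0$. A score path that ends the match with a lead of $s$ for $a$ is $((1+\delta)/(1-\delta))^s\ge1$ times as likely as its mirror image. The mirror image ends the match at the same time. So, given the length of the match, $a$ wins with probability at least $1/2$.

Condition on all match lengths and on the random numbers in line 1. The winners remain independent. Which match ends at step $t$, if any, is determined by the winners of the matches that ended earlier. Let $V_t$ be the average over the tokens of the value of their holders after step $t$. When a match between $a$ and $b$ ends, $V_t$ changes by $\pm(v_a-v_b)/k$, with nonnegative conditional mean. Hence $\mathbb Ev_{a_t}=\mathbb EV_{t-1}$ is nondecreasing.

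With $\beta_n\equiv1$, any given pair finishes a match at step $2m$ with positive probability. So $\mathbb EV_{2m}>V_0$ whenever $D\ne0$ for some pair.

(b) Let $\mathcal E$ be the event that, for every pair, every block of $n$ consecutive outputs among its first $T$ has a sum at distance less than $\beta_n$ from its mean. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le\binom k2T^2\cdot2T^{-3}\le k^2/T$.

On $\mathcal E$, every finished match is won by a strictly better arm. So $\star$ never loses a token and wins at most $k-1$ matches. A match between $\star$ and a suboptimal arm $a$ lasts at most $n_a=\lceil24\log T/D_a^2\rceil$ duels, since $n_aD_a\ge2\beta_{n_a}$. This pair therefore plays at most $(k-1)n_a$ duels.

An arm without tokens never regains one. Thus, on $\mathcal E$, as long as $a$ holds a token, one of $Q_{\star a}$ and $Q_{a\star}$ has received fewer than $kmn_a$ rewards in total. While both arms hold tokens, each of these queues is fed with probability at least $k^{-2}$ per step. Hence $\mathbb E[N_{a,T}\mathbf 1_{\mathcal E}]\le2k^3mn_a$, and the bound follows.

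(c) Let the gap be $\Delta>0$ and put $\beta=\lceil\sqrt T\rceil$. There is only one match. By Wald's identity its expected length is at most $\beta/(\kappa\Delta)$, and collecting the data for $n$ duels takes at most $4mn$ steps in expectation. By the gambler's ruin formula, the worse arm wins with probability at most $e^{-2\kappa\Delta\beta}$. Therefore
$$\mathfrak R_T\le 4m\beta/\kappa+T\Delta e^{-2\kappa\Delta\beta}\le(4m+1)\beta/\kappa.\qquad∎$$

## 5 Characterization of safe adaptation

We now show that this construction covers every regular criterion for which safe adaptation is possible.

**Theorem 5.1.** *For a regular function $v$ on a finite model, the following are equivalent.*

1. *For two arms and some horizon, a safe improvement exists.*
2. *$v$ is a root function.*
3. *$v$ has a fair duel.*
4. *For every $k\ge2$ and every sufficiently large horizon, a safe improvement exists.*

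The implications $2\Rightarrow3\Rightarrow4$ are Theorems 4.1 and 4.2, and $4\Rightarrow1$ is immediate. For $1\Rightarrow2$, we show that the level sets of $v$ belong to an algebraic family of hypersurfaces. A safe policy must treat every real member of this family as a set of ties, so only one real member can pass through a typical distribution.

We use the basic theory of semialgebraic sets, including cell decomposition and the existence of a semialgebraic set of representatives for a semialgebraic equivalence relation [Bochnak et al., 1998; van den Dries, 1998]. We also use three standard facts.

- **(F1)** A piece of real analytic hypersurface contained in an irreducible complex algebraic hypersurface is Zariski dense in it.
- **(F2)** Removing an algebraic set of codimension at least two from a connected open subset of $\mathbb R^d$ leaves it connected.
- **(F3)** An absolutely irreducible polynomial over the function field of a complex curve stays irreducible under all but finitely many specializations (Bertini–Noether; see Fried and Jarden [2008]).

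The propagation of a sign change along an irreducible hypersurface, used in Step 3, is a familiar device from the theory of separation of semialgebraic sets [Andradas et al., 1996].

*Proof of $1\Rightarrow2$.* Let $x,y\in U\subset\mathbb R^d$ be the two arms, and put $F(x,y)=\mathbb EN_{1,T}-T/2$. By (1), $F$ is a nonzero polynomial satisfying
$$F(x,y)\,(v(x)-v(y))\ge0. \tag{3}$$
Since $v$ has no local extremum, it is an open map.

**Step 1: we may assume that $v$ is semialgebraic.** The set $\{F\neq0\}$ is dense. By (3) and openness, $\{v(x)\ge v(y)\}$ is the closure in $U^2$ of $\{F>0\}\cap U^2$. So the relation $v(x)=v(y)$ is semialgebraic, and it has a semialgebraic set of representatives.

On this set $v$ is continuous and injective. The set is therefore a finite disjoint union of points and open arcs, whose images partition the open interval $v(U)$. Parametrize the arcs semialgebraically by consecutive unit intervals, in increasing order of $v$. This gives an increasing homeomorphism $\psi_0$ for which $\psi_0\circ v$ is semialgebraic. Replacing $v$ by $\psi_0\circ v$ affects neither (3), nor regularity, nor the conclusion.

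**Step 2: the curve of level sets.** Choose a ball $V\subset U$ on which $v$ is analytic with nonzero gradient, and a nonzero polynomial $Q$ with $Q(x,v(x))=0$. Factor $Q(x,t)$ as a polynomial in $x$ over the algebraic closure of $\mathbb C(t)$, normalizing one coefficient of each irreducible factor to be 1. After shrinking $V$, all coefficients are analytic in $t\in v(V)$, and one factor $L_t$ satisfies
$$L_{v(x)}(x)=0\qquad(x\in V).$$
By (F3) we may assume that each of these $L_t$ is irreducible over $\mathbb C$. By (F1) it equals its complex conjugate, so it is real.

The Zariski closure of $\{L_t\}$, in a projective space of polynomials, is an irreducible curve defined over $\mathbb R$. Let $n$ be its degree and let $C$ be its normalization. Each $c\in C$ gives a polynomial $L_c$, up to a scalar. Call $c$ *good* if $L_c$ is irreducible and arises from no other point of $C$. All but finitely many points are good. Shrink $V$ so that every $L_t$ with $t\in v(V)$ comes from a good point.

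The set $B$ of common zeros of all the $L_c$ has codimension at least two. For $x\notin B$, the equation $L_c(x)=0$ is a hyperplane section. It defines a divisor $Z(x)$ of degree $n$ on $C$. This divisor is continuous in $x$, and invariant under conjugation when $x$ is real.

Call $x$ *generic* if $Z(x)$ consists of $n$ distinct good points $c$, each with $\nabla L_c(x)\neq0$. The other $x$ lie in a proper algebraic set. Indeed, the finitely many bad hypersurfaces and the singular loci of the good ones together have dimension at most $d-1$. Away from them, a multiple point of $Z(x)$ makes $x$ a critical value of the projection from $\{(c,x):L_c(x)=0\}$, and Sard's theorem applies.

By the implicit function theorem, each real point of $Z(x)$ at a generic $x\in U$ extends locally to a real analytic *branch* $x\mapsto c'(x)$ with nonzero differential.

**Step 3: every real member consists of ties.** We claim that, for generic $x,y\in U$,
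$$Z(x)\text{ and }Z(y)\text{ share a real point}\ \Longrightarrow\ v(x)=v(y). \tag{4}$$

Consider the complex variety $\{(c,x,y):c\text{ good},\ L_c(x)=L_c(y)=0\}$. It is locally defined by two equations, so each component has dimension at least $2d-1$. Its fibers over $c$ are irreducible of dimension $2d-2$. Hence every component contains all but finitely many fibers, and the variety is irreducible.

Its projection to $(x,y)$ contains the real hypersurface $\{v(x)=v(y)\}\cap V^2$. The Zariski closure of the projection is therefore an irreducible hypersurface $\{G=0\}$, and we may take $G$ real. Write $F=G^eF_1$ with $G\nmid F_1$. By (F1) there is a tie in $V^2$ at which $F_1\ne0$. By (3), $F$ takes both signs in every neighborhood of that tie. So $e$ is odd.

Now take any two real branches $c',c''$ defined on open sets of generic points of $U$. The set $\{c'(x)=c''(y)\}$, if nonempty, is a real analytic hypersurface inside $\{G=0\}$. By (F1), we have $\nabla G\neq0$ and $F_1\ne0$ on a dense subset of it. Near each point of that subset, $F$ takes both signs because $e$ is odd. By (3), the point is a tie. Continuity gives (4).

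**Step 4: there is only one real branch.** Suppose that two distinct real branches $c',c''$ exist near a generic $x\in U$. By (4), $v$ is constant on the level sets of each. If their differentials are independent at some point, then $v$ is constant near that point, which is excluded. Otherwise their level hypersurfaces through $x$ coincide locally. Then $L_{c'(x)}$ and $L_{c''(x)}$ are proportional by (F1), which is impossible for distinct good points.

So $Z(x)$ has at most one real point for generic $x\in U$. It has one when $x\in V$, and its other points come in conjugate pairs. Thus **$n$ is odd**, and $Z(x)$ has exactly one real point for every generic $x\in U$.

Since $C$ is compact, taking limits gives, for every $x\in U\setminus B$,
$$Z(x)=c(x)+E+\bar E, \tag{5}$$
where $c(x)$ is real and $E$ is an effective divisor. The point $c(x)$ is the only real point of odd multiplicity. This uniqueness and compactness show that $c(\cdot)$ is continuous. It is semialgebraic, since its graph is the relative closure of its graph over the generic points. By (F2), it takes values in one connected component $O$ of the real points of $C$. This component is a circle.

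**Step 5: $c(x)$ and $v(x)$ determine each other.** The image $\Gamma$ of $(v,c):U\setminus B\to\mathbb R\times O$ is semialgebraic. It has dimension one, by (4) and the density of generic points. By cell decomposition, all but finitely many levels lie in an open interval $I$ over which $\Gamma$ is a finite disjoint union of continuous graphs.

The set $v^{-1}(I)$ is connected, because $v$ is open and has connected level sets. By (F2), so is $v^{-1}(I)\setminus B$. Hence there is only one graph over $I$. Away from finitely many levels we therefore have $c=\chi\circ v$ with $\chi$ continuous and semialgebraic.

At an exceptional level $t$, the map $\chi$ has one-sided limits. The level is attained on the connected dense set $U\setminus B$. At every $x$ in this set with $v(x)=t$, both limits equal $c(x)$, since $x$ is not a local extremum. So $\chi$ extends continuously to $v(U)$, and $c=\chi\circ v$ on $U\setminus B$.

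The map $\chi$ is not constant on any interval, since no $L_c$ vanishes on an open set. It is thus piecewise strictly monotone. If it were not injective, it would map two disjoint open intervals homeomorphically onto the same arc. The values of $v$ at generic points are open and dense in both intervals. We would obtain generic $x,y$ with $c(x)=c(y)$ and $v(x)\neq v(y)$, contradicting (4). Hence $\chi$ is injective. Its domain is an open interval, so it misses some point $c_\infty\in O$.

**Step 6: the polynomial.** We construct a real rational function $s$ on $C$ that maps $O\setminus\{c_\infty\}$ homeomorphically onto $\mathbb R$. Embed $C$ in a projective space over $\mathbb R$. The rational functions $z_iz_j/\sum_lz_l^2$ give a smooth embedding $\iota$ of $O$ in a Euclidean space. Translate so that $\iota(c_\infty)=0$.

Let $\lambda$ be a linear form that is nonzero on the tangent at this point. On $O$, the function $f=\lambda(\iota)/|\iota|^2$ has a simple pole at $c_\infty$ and no other pole. So there is a diffeomorphism $f_1:O\setminus\{c_\infty\}\to\mathbb R$ that equals $f$ near $c_\infty$. Approximate the smooth function $f_1-f$ in $C^1(O)$ by a polynomial in $\iota$, and add this polynomial to $f$. Since $|f_1'|$ is bounded below, a close enough approximation gives the required $s$. Choose its sign so that $\psi=s\circ\chi$ is increasing.

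The coefficients of $\prod_{c\in Z(x)}(t-s(c))$ are symmetric in the points of $Z(x)$, and so are real rational functions of $x$. By (5), for $x$ in a dense subset of $U$ this product equals
$$\bigl(t-\psi(v(x))\bigr)\prod_{c\in E}|t-s(c)|^2\qquad(t\in\mathbb R).$$
Multiplying by the square of a common denominator gives a nonzero polynomial $P_x(t)$ that satisfies (2) on a dense subset of $U$. By continuity, it satisfies (2) on all of $U$. ∎

## 6 Results for particular safety value functions

### 6.1 Shortfall safety value functions

For an increasing utility $\ell$ with $\ell(0)=0$, the shortfall criterion [Föllmer and Schied, 2002] is the solution $t\in[0,1]$ of $\mathbb E\,\ell(X-t)=0$. The utility $1-e^{-y}$ gives the entropic criterion. Let $\ell_n$ be its Taylor polynomial of degree $n$, and let $v^{(n)}$ be the resulting criterion. The derivative $\ell_n'(y)=\sum_{j<n}(-y)^j/j!$ is positive on $[-1,1)$, so $v^{(n)}$ is continuous and strictly increasing for stochastic dominance.

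**Corollary 6.1.** *On a categorical model with more than $n$ categories, $v^{(n)}$ admits a two-armed safe improvement if and only if $n$ is odd.*

*Proof.* For odd $n$, the derivative $\ell_n'$ is an even-degree Taylor polynomial of $e^{-y}$, so it is positive on $\mathbb R$. Then $P_\phi(t)=-\mathbb E\ell_n(X-t)$ satisfies (2).

For any $n$, the level sets are the hyperplanes on which
$$L_t=\mathbb E\ell_n(X-t)=\sum_{j=0}^n\frac{(-t)^j}{j!}\,\mathbb E\ell_n^{(j)}(X)$$
vanishes. With more than $n$ categories, the $n+1$ affine functions $\mathbb E\ell_n^{(j)}(X)$ are linearly independent. The curve of Step 2 is then a rational normal curve of degree $n$. By Step 4, a safe improvement forces $n$ to be odd. ∎

For odd $n\ge3$, the function $v^{(n)}$ is not an increasing transform of a ratio of well-behaved functions. A rational function that is constant on $\{L_t=0\}$ for an interval of $t$ is constant on these hyperplanes for generic complex $t$. Several transversal hyperplanes of the family pass through a generic point, so such a function has zero gradient.

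### 6.2 Conditional value at risk and standard deviation

For $0<\alpha<1$ and a distribution function $\Phi$ on $[0,1]$, we use the usual definition
$$\mathrm{CVaR}_\alpha=\frac1\alpha\int_0^\alpha\Phi^{-1}(u)\,du=\frac1\alpha\int_0^1(\alpha-\Phi(y))_+\,dy. \tag{6}$$

With three or more arms, a mistake between two arms can be offset by a gain on another. Impossibility therefore does not follow from the two-armed case. We use a parity argument of the kind that underlies Springer's theorem on quadratic forms [Springer, 1955].

**Theorem 6.2.** *Let $U=\mathcal D$, and let $v$ be $\mathrm{CVaR}_\alpha$ or $\mu-\rho\sigma$ with $\rho>0$. For any $k\ge2$ and any $T$, a policy with $\mathfrak H_T\le0$ on every instance has $\mathbb EN_{a,T}=T/k$ for every arm on every instance.*

*Proof.* We use measures $\phi_{x,z}$ on $\{0,\frac12,1\}$ whose masses are polynomials in $(x,z)$.

For CVaR, take the masses $\alpha(1-2x)$, $2\alpha(x-z)$ and $1-\alpha+2\alpha z$. They are positive near $(\frac14,0)$, where (6) gives
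$$v(\phi_{x,z})=x+z_+. \tag{7}$$

For $\mu-\rho\sigma$, take the measure with mean $x+\rho z$ and variance $z^2$. At $x=\frac12$, its middle mass is $1-4(1+\rho^2)z^2$ and its outer masses are $2(1+\rho^2)z^2\mp\rho z$. These are positive when
$$\frac{\rho}{2(1+\rho^2)}<|z|<\frac1{2\sqrt{1+\rho^2}}.$$
Wherever the masses are positive, $v(\phi_{x,z})=x+\rho(z-|z|)$.

In both cases there are open intervals $I,J_0,J_1$ such that $\phi_{x,z}$ is a distribution on $I\times(J_0\cup J_1)$, with $v=x$ on $I\times J_0$ and $v\ne x$ on $I\times J_1$.

Suppose that the vector $(g_a)$ is nonzero at an instance $(\eta_a)$. Evaluate it at the arms $(1-\delta)\phi_{x_a,z_a}+\delta\eta_a$. The result is a polynomial vector in $(x,z,\delta)$, and it is nonzero at $\delta=1$. Let $(p_a)$ be the coefficient of the lowest power of $\delta$ that occurs. Dividing by this power and letting $\delta\downarrow0$ gives $\sum_ap_a=0$ and
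$$\sum_{a<k}p_a\cdot\bigl(v(\phi_{x_a,z_a})-v(\phi_{x_k,z_k})\bigr)\ge0. \tag{8}$$
Some $p_a$ with $a<k$ is nonzero.

Substitute $x_a=x_k+\varepsilon_a$ for $a<k$, and regard $x_k,z_1,\dots,z_k$ as parameters. Define the *order* of a nonzero polynomial as its lexicographically least exponent vector in $\varepsilon$. Its term of that order dominates along the curves $\varepsilon_j=\pm\tau^{M^{k-j}}$, $\tau\downarrow0$, when $M$ is large and the parameters avoid a proper algebraic set. If the order has an odd entry, the dominant term takes both signs as the signs $\pm$ vary.

Put $f=\sum_{a<k}\varepsilon_ap_a$. Let $w$ be the least order of a nonzero summand, and let $a$ be any index attaining it. Take $z_a\in J_1$ and all other $z_b\in J_0$. Then (8) reads $f+r\,p_a\ge0$, where $r=v(\phi_{x_a,z_a})-x_a$ has a nonzero limit as $\varepsilon\to0$. The order of $p_a$ is $w-\mathbf e_a$, where $\mathbf e_a$ is the $a$-th unit vector. So $rp_a$ dominates $f$ along the curves above, and all entries of $w-\mathbf e_a$ must be even.

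Thus $a$ is the position of the only odd entry of $w$. In particular, only one summand has order $w$, so $f$ itself has order $w$. Now take all $z_b\in J_0$. Then (8) reads $f\ge0$, although the order of $f$ has an odd entry. This is a contradiction. ∎

By Theorem 4.2, it follows that no strictly increasing transform of either criterion is well-behaved.

### 6.3 The price of learning conditional value at risk

For a well-behaved function, Theorem 4.2 gives worst-case regret $O(\sqrt T)$ with no harm. For CVaR, the kink in (7) rules this out. Kinks are known to obstruct locally unbiased estimation [Hirano and Porter, 2012], and the next theorem measures their cost to a trial. For two arms in $\mathcal D$ and $v=\mathrm{CVaR}_\alpha$, let $H(T,A)$ be the infimum of the worst-case harm over all policies with worst-case regret at most $A\sqrt T$.

**Theorem 6.3.** *There is $K\ge1$, depending only on $\alpha$, such that for $K\le A\le\sqrt T/K$,*
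$$e^{-KA^2}\sqrt T\ \le\ H(T,A)\ \le\ e^{-A^2/K}\sqrt T.$$

Thus regret $O(\sqrt T)$ forces harm of order $\sqrt T$. The least worst-case regret compatible with harm at most 1 is $\Theta(\sqrt{T\log T})$.

*Proof.* All constants depend only on $\alpha$.

**Lower bound.** Use the arms $\phi_{1/4+y,z}$ and $\phi_{1/4,0}$ from (7), so that $v_1-v_2=y+z_+$. The polynomial $f(y,z)=\mathbb EN_{1,T}/T-\frac12$ is the integral of a fixed function bounded by 1 against $\phi_{1/4+y,z}^{\otimes T}$.

For complex $(y,z)$ in a fixed neighborhood of 0, the masses $q_j$ of the first arm have real parts that are bounded below by a positive constant and sum to 1. Since $|q|\le\operatorname{Re}q+(\operatorname{Im}q)^2/(2\operatorname{Re}q)$,
$$|f(y,z)|\le\Bigl(\sum_j|q_j|\Bigr)^T\le\exp\bigl(K_1T(|\operatorname{Im}y|^2+|\operatorname{Im}z|^2)\bigr). \tag{9}$$
Put $r=4A/\sqrt T$. For $K$ large, (9) holds for $|y|,|z|\le2r$. Cauchy's estimate on circles of radius $T^{-1/2}$ gives $|\partial_yf|\le e^{K_1}\sqrt T$ at real points with $|y|,|z|\le r$.

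Suppose that the worst-case harm is at most $\theta\sqrt T$, with $0<\theta\le1$. For $z\in[-r,0]$ and $y=\sqrt{\theta/T}$, equation (1) gives $f(y,z)\ge-\sqrt\theta$ and $f(-y,z)\le\sqrt\theta$. Hence
$$|f(0,z)|\le(1+e^{K_1})\sqrt\theta\qquad(-r\le z\le0).$$
On the other hand, the regret at $(0,r)$ is $rT(\frac12-f(0,r))\le A\sqrt T$, so $f(0,r)\ge\frac14$.

Apply the maximum principle to the subharmonic function $\log|f(0,\cdot)|$ on the disc $|z|<2r$ slit along $[-r,0]$. The harmonic measure $\omega$ of the slit, seen from $r$, is a positive absolute constant by scaling. Using (9) on the circle, we obtain
$$\tfrac14\le\bigl((1+e^{K_1})\sqrt\theta\bigr)^{\omega}e^{64K_1A^2}.$$
For $K$ large, this gives $\theta\ge e^{-KA^2}$.

**Upper bound.** Let $\Delta=v_1-v_2\ge0$, and let $\hat\Delta_n$ be the difference of the empirical CVaRs after $n$ rewards per arm. Treat patients in pairs, one on each arm, until $n|\hat\Delta_n|\ge b:=\lambda\sqrt T$, where $\lambda\ge1$. Then commit to the arm that leads. If no commitment occurs, randomize a last unpaired patient.

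Put $M_N=\max_{n\le N}n|\hat\Delta_n-\Delta|$. By (6), CVaR is $1/\alpha$-Lipschitz in the $L^2[0,1]$ distance between distribution functions. A Hilbert-space martingale starting at 0, with increments of norm at most 1, satisfies $\mathbb P(\max_{n\le N}\|S_n\|\ge u)\le2e^{-u^2/(2N)}$ [Pinelis, 1994, Theorem 3.5]. Therefore
$$\mathbb P(M_N\ge u)\le4e^{-\alpha^2u^2/(8N)}.$$
Before stopping, $n\Delta\le b+M_T$. So the regret before commitment is at most $b+\mathbb EM_T+2=O(\lambda\sqrt T)$.

A wrong commitment at $n\in(N/2,N]$, with $N=2^{-j}T$, requires $M_N\ge b+N\Delta/2$. Since $(b+N\Delta/2)^2/N\ge2^j\lambda^2+b\Delta$,
$$T\Delta\,\mathbb P(\text{wrong commitment})\le4T\Delta e^{-\alpha^2b\Delta/8}\sum_{j\ge0}e^{-\alpha^22^j\lambda^2/8}\le K_2\sqrt T\,e^{-\alpha^2\lambda^2/8}.$$
This bounds the harm, because the pairs contribute zero to it and a correct commitment contributes a nonpositive amount. The total regret is at most $K_3\lambda\sqrt T$. Take $\lambda=A/K_3$ and $K$ large. ∎

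## 7 Conclusion and future work

The choice of safety value function decides whether an adaptive trial can guarantee that its patients do at least as well as under equal randomization. Mean–variance, the Sharpe ratio and the other root functions allow this guarantee together with logarithmic regret on generic instances. CVaR and mean–standard deviation allow it only if the expected allocation stays equal.

The construction of Section 4 holds on any model and for any number of arms. The general converse is proved only for two arms, finite models and regular functions. It remains open whether, on a restricted model, additional arms can make safe improvement possible for a criterion that is not a root function. We have also not optimized the constant in Theorem 4.2(b), and we do not know whether zero harm is compatible with the optimal logarithmic constant.
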